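# ON INITIALLY STATIONARY OPTIMAL POLICIES IN CONTINUOUS TIME MARKOV DECISION CHAINS ON TREES

Claude

*Autonomous unpublished manuscript*

Lembersky showed that a finite continuous time Markov decision chain has policies which are ε-optimal for all durations and stationary outside a final segment. We ask when ε can be zero, for chains in which every action has positive rates along exactly the edges of a given graph. We construct a chain on a 32-vertex tree with two branch vertices for which it cannot. Every stationary policy is reversible, yet every optimal policy switches indefinitely, and the shortest final segment has length of exact order $\log(1/\varepsilon)$. We then show that two branch vertices are needed: on a tree with at most one, and in particular for birth and death chains with positive rates, ε can always be zero.

## 1. Introduction

Let $V^t$ be the vector of maximal total expected rewards in a continuous time Markov decision chain with finitely many states and actions and duration $t$. Miller [5] proved that some policy is optimal for all durations and switches only finitely often on each bounded interval. Lembersky [2] proved that $V^t-tU$ converges, where $U$ is the maximal average return rate. He deduced that for every $\varepsilon>0$ some ε-optimal policy uses a single decision rule except on a final segment. His sequel [3] characterizes the rules that can be so used and discusses their role in optimal policies, and Zijm [10] showed that the convergence is exponentially fast. Our concern is whether the ε can be removed, that is, whether finitely many switches suffice on the whole half line.

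One obstruction is familiar. If two actions are tied in the limit and a generator has nonreal eigenvalues, the better action may alternate forever. Irregular optimal policies in discrete time go back to Brown [1]. In continuous time, Majumdar, Salamati and Soudjani [4] encode the sign changes of a linear differential system as switches of an optimal policy.

On a tree this obstruction is absent, since every generator is reversible and has real spectrum. Nevertheless we show (Theorem 1) that on a suitable tree the maximization itself sustains an oscillation which no single decision rule can produce. This tree has two branch vertices. We also show (Theorem 2) that with at most one branch vertex, finitely many switches always suffice.

The closest work on the underlying differential equations is Smillie's theorem [7] that bounded solutions of smooth, strongly cooperative tridiagonal systems converge; see also Smith [8] and Weiss and Margaliot [9]. We use his method of counting sign changes. That method concerns paths, however, and even there convergence does not bound the number of switches. In the other direction, Smale's construction [6] embeds arbitrary dynamics in competitive or cooperative systems, but it couples every pair of coordinates.

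### 1.1. The decision processes

We use the model of [2]. The state space $S$ and the action sets $A_i$ are finite. An action $a\in A_i$ has a reward rate $r(i,a)$ and transition rates $q(j\mid i,a)$, which are nonnegative for $j\ne i$ and sum to zero. A decision rule $f\in F=\prod_i A_i$ determines a vector $r(f)$ and a generator $Q(f)$. Time is measured backward from termination, when a terminal reward vector $v$ is received.

A policy is a measurable map $\pi:[0,\infty)\to F$. We write $V^t(\pi)$ for its vector of expected rewards over the duration $t$, and $V^t=\sup_\pi V^t(\pi)$. With $|\cdot|$ the maximum norm, $\pi$ is *ε-optimal* if $|V^t-V^t(\pi)|\le\varepsilon$ for all $t$, and *optimal* if this holds with $\varepsilon=0$. It is *initially stationary* if it is constant on some half line $[s,\infty)$. Put

$$L(\varepsilon)=\inf\{s\ge0:\ \text{some ε-optimal policy is constant on }[s,\infty)\}.$$

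By Theorem 2 of [2], $L(\varepsilon)<\infty$ for $\varepsilon>0$.

Let $G$ be a connected simple graph with vertex set $S$. We say that the chain is *on* $G$ if, for all $i\neq j$ and all $a\in A_i$, the rate $q(j\mid i,a)$ is positive exactly when $ij$ is an edge of $G$.

A *branch vertex* has degree at least three. A *spider* is a tree with at most one branch vertex. It consists of a *hub* with disjoint paths, called *legs*, attached to it. Paths and stars are spiders.

### 1.2. Statement of results

Let $\Gamma$ be the tree with two adjacent hubs, each carrying six legs with $3,3,3,3,2,1$ vertices respectively. It has 32 vertices.

**THEOREM 1.** *Let $G$ be $\Gamma$, or more generally any finite connected graph containing $\Gamma$ or a cycle. There are a chain on $G$ with zero reward rates, a terminal reward, and numbers $\lambda,T,c>0$ with the following properties.*

(i) *$e^{\lambda t}V^t$ is nonconstant and has period $T$.*

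(ii) *If $\pi$ is constant on $(s,s+T)$, then $|V^{s+T}-V^{s+T}(\pi)|\ge ce^{-\lambda s}$. In particular, no optimal policy is initially stationary.*

(iii) *As $\varepsilon\downarrow0$, $L(\varepsilon)=\lambda^{-1}\log(1/\varepsilon)+O(1)$, and every piecewise constant ε-optimal policy has at least $(\lambda T)^{-1}\log(1/\varepsilon)-O(1)$ switches.*

**THEOREM 2.** *Every chain on a spider has, for every terminal reward, an initially stationary optimal policy with finitely many switches.*

The case of a cycle in Theorem 1 rests on the familiar obstruction and is included for completeness.

## 2. Preliminaries

We use two published results. By Miller [5] (see Lemma 2 of [2]), there is a piecewise constant optimal policy, and $V^t$ is the unique solution of

$$\frac{d}{dt}V^t=\max_{f\in F}\,[\,r(f)+Q(f)V^t\,],\qquad V^0=v, \tag{1}$$

the maximum being componentwise. By Theorem 1 of [2], $V^t-tU$ converges, where $U$ is the average return vector of some stationary policy. For a chain on a connected graph every $Q(f)$ is irreducible, so the components of $U$ are equal.

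The first lemma reduces Theorem 1 to finding a periodic orbit.

**LEMMA 1.** *Let $\lambda>0$, and let $w$ be a nonconstant solution, of period $T$, of*

$$w'=\lambda w+\max_f Q(f)w. \tag{2}$$

*Suppose that no single $f$ attains the maximum for all $t$; this is automatic for a chain on a tree. Then* (i)–(iii) *of Theorem 1 hold with $r=0$ and $v=w(0)$.*

PROOF. On a tree, $Q(f)$ satisfies detailed balance and so is similar to a symmetric matrix. Periodic solutions of $w'=\lambda w+Q(f)w$ are then constant. This proves the assertion about trees.

By (1), $V^t=e^{-\lambda t}w(t)$, which is (i). For each $f$, the function $\Delta_f=\max_gQ(g)w-Q(f)w$ is continuous, nonnegative, periodic and not identically zero. Let $K$ bound the exit rates, so that $e^{tQ(f)}\ge e^{-Kt}I$ entrywise. If $\pi=f$ on $(s,s+T)$, then $V^{s+T}(\pi)\le e^{TQ(f)}V^s$. Hence

$$V^{s+T}-V^{s+T}(\pi)\ge\int_s^{s+T}e^{(s+T-t)Q(f)}e^{-\lambda t}\Delta_f(t)\,dt\ge e^{-(K+\lambda)T}e^{-\lambda s}\int_0^T\Delta_f(t)\,dt .$$

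As $F$ is finite, (ii) follows, and with it both lower bounds in (iii).

Finally, let $\pi$ agree with an optimal policy on $[0,s)$ and be constant on $[s,\infty)$. For $t\ge s$, both $V^t$ and $V^t(\pi)$ have norm at most $|V^s|=O(e^{-\lambda s})$. This gives the upper bound on $L(\varepsilon)$. ∎

**LEMMA 2.** *If $D:\prod_{i=1}^n[-\rho_i,\rho_i]\to\mathbb R^n$ is continuous and $|D_i(x)-x_i|\le\rho_i$ for all $i$ and $x$, then $D$ has a zero.*

PROOF. Apply Brouwer's theorem to $x\mapsto x-D(x)$. ∎

We shall apply this to the *displacement* $w(T)-w(0)$ of an autonomous system in $\mathbb R^n$, regarded as a function of the initial value and of parameters. Suppose it vanishes at a point where its derivative is onto. On a suitably parametrized $n$-dimensional affine subspace it then has the form $D(x)=x+o(|x|)$. By Lemma 2, any sufficiently small continuous perturbation of the family still contains a system with a nearby solution of period $T$.

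The last preliminary is a version of Smillie's lemma [7]. We prove it because our equations are not smooth and have boundary terms. For $d=(d_0,\dots,d_{n+1})$, let $\sigma(d)$ be the number of sign changes after zeros are deleted. Call $d$ *regular* if $d_{i-1}d_{i+1}<0$ whenever $1\le i\le n$ and $d_i=0$. The regular vectors form an open set. Moreover, $\sigma$ is locally constant on the regular vectors with $d_0\ne0$ and a prescribed sign ($+$, $-$ or $0$) of $d_{n+1}$.

**LEMMA 3.** *Let $d(t)$ be continuous on an open interval, with $d_0$ never zero and $d_{n+1}$ of constant sign. Suppose $d_1,\dots,d_n$ are continuously differentiable and*

$$d_i'=\alpha_i(t)d_{i-1}+\beta_i(t)d_i+\gamma_i(t)d_{i+1},\qquad K^{-1}\le\alpha_i,\gamma_i\le K,\quad|\beta_i|\le K.$$

*Then the times at which $d$ is irregular are isolated, and $\sigma(d)$ is strictly smaller just after such a time than just before it.*

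PROOF. Take the time in question to be $0$. Let $m_i$ be the distance from $i$ to the nearest index $j$ with $d_j(0)\neq0$. Induction on $m$ and integration show that $d_i(t)=O(|t|^m)$ whenever $m_i\ge m$.

Suppose the nonzero coordinates of $d(0)$ nearest to $i$ all have the same sign $\epsilon$. We claim that $\epsilon d_i(t)/t^{m_i}$ is bounded below by a positive constant for small $t\ne0$. This is clear if $m_i=0$. Otherwise, each neighbor $j$ with $m_j=m_i-1$ satisfies the claim with the same $\epsilon$, by induction. The other terms of $d_i'$ are $O(|t|^{m_i})$, so integration proves the claim.

Among $1,\dots,n$, the only indices not covered are the centers of blocks of zeros of odd length flanked by opposite signs. The two neighbors of such a center have opposite signs for small $t\ne0$. Hence $d(t)$ is regular for small $t\neq0$.

Now consider a maximal block of $k$ zeros of $d(0)$ among the indices $1,\dots,n$. If it has two nonzero flanks, it contributes at least $k$ sign changes for $t<0$ and at most one for $t>0$. For $k=1$ the contributions are $1$ and $1$ if the flanks have opposite signs, and $2$ and $0$ otherwise. If the block ends at $n$ and $d_{n+1}=0$, the contributions are $k$ and $0$. Thus $\sigma$ drops unless $d(0)$ is regular. ∎

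## 3. Proof of Theorem 1

We first prescribe periodic motions for the two hubs, half a period apart, and then find actions that produce them. Each hub relies on the other during one short part of the period, and on its own legs for the remainder.

Let $\mathbb T=\mathbb R/2\mathbb Z$. For a function $u$ on $\mathbb T$, write $\hat u(t)=u(t+1)$ and let $\bar u$ be its mean.

**LEMMA 4.** *There are a smooth function $u$ and a division of $\mathbb T$ into consecutive closed arcs $I_d,I_r,I_c,I_p$ (dip, rise, crest and plateau) with the following properties.*

(i) *$u<-2$ inside $I_d$, $u>2$ inside $I_c$, $|u|\le2$ on $I_r\cup I_p$, and $u'>0$ on $I_r$. On each of $I_d$ and $I_c$, $u$ has exactly one critical point, and $u''\ne0$ there.*

(ii) *$\hat u'>0$ on $I_d$ and $\hat u'<0$ on $I_c$.*

(iii) *$\bar u<-2$.*

(iv) *For some smooth convex nondecreasing $g_3$, the function $g_3(u)$ has a periodic primitive $z_3$, and $\min_{I_r}(\hat u+z_3)>\max_{I_p}(\hat u+z_3)$.*

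PROOF. Choose three smooth functions as follows.

- $b$ is odd, has period 2 and vanishes near the integers. On $[0,1]$ it satisfies $-1\le b\le0$, and $B=-\int_0^1b>0$.
- $\omega$ is odd and supported in $[-4,4]$, with $\omega'>0$ on $(-2,2)$ and $\omega'<0$ on $(2,4)$. Also $\omega(1)=\omega(3)=2$, $\omega(2)=3$ and $\omega''(2)<0$.
- $h$ is even and supported in $[-4,4]$, with $h'<0$ on $(0,4)$, $h(3)=1$ and $h(0)<2$.

Let $\Psi$ be smooth, with $\Psi'>0$ and $\Psi(x)=x$ for $x\ge-2$. For small $\delta>0$ define

$$u(t)=\begin{cases}\Psi(\omega(t/\delta)),&|t|\le4\delta,\\ h((t-1)/\delta),&|t-1|\le4\delta,\\ b(t),&\text{elsewhere on }\mathbb T.\end{cases}$$

Put $I_d=[-3\delta,-\delta]$, $I_r=[-\delta,\delta]$, $I_c=[\delta,3\delta]$ and $I_p=[3\delta,2-3\delta]$. Then (i) and (ii) hold.

Let $g$ be smooth and convex, constant on $(-\infty,-3]$, with $g(x)=x$ for $x\ge-2$. Then $|g(u)|\le3$, and $g(u)=b$ outside a set of length $16\delta$. Put $g_3=(2/B)\,(g-\overline{g(u)})$. Uniformly in $t$ and $\Psi$,

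$$z_3(t)=\int_0^tg_3(u)=\frac2B\int_0^tb+O(\delta).$$

The main term is nonpositive everywhere, equals $0$ near $t=0$, and equals $-2$ near $t=1$.

On $I_r$ we have $\hat u\ge h(1)>1$. On $I_p$ we have $\hat u\le1$, except for $|t-1|\le4\delta$, where $\hat u\le3$. Thus $\hat u+z_3$ is at least $h(1)-O(\delta)$ on $I_r$ and at most $1+O(\delta)$ on $I_p$. Fix $\delta$ so that (iv) holds for every $\Psi$. Then choose $\Psi$ to make the dip deep enough for (iii). ∎

Say that a smooth function $Y$ on $\mathbb T$ *peaks at* $\tau$ if $\tau$ is its only global maximum point and $Y''(\tau)<0$. Such functions form a convex cone. The property is also stable: a function $C^2$-close to $Y$, with a critical point close to $\tau$, peaks at that point.

**LEMMA 5.** *For $k=1,\dots,4$ there are numbers $\mu_k>0$, convex nondecreasing functions $g_k$, smooth near the range of $u$, and smooth functions $y_k$ on $\mathbb T$ satisfying*

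$$y_k'=\mu_ky_k+g_k(u), \tag{3}$$

*for which the curve $X=(u,y_1,\dots,y_4,\hat u)$ has the following property. There is a smooth map $p=(p_0,\dots,p_5):\mathbb T\to\mathbb R\times(0,\infty)^5$ such that, for every $\tau$, the function $t\mapsto p(\tau)\cdot X(t)-u'(t)$ peaks at $\tau$.*

PROOF. We begin with a limiting curve $Z=(u,z_1,\dots,z_4,\hat u)$. Let $z_1$ be a primitive of $u-\bar u$, let $z_3$ be as in Lemma 4, and let $z_4=-(u-x_0)^2$, where $x_0<\min u$.

To define $z_2$, take a smooth convex $g_2$ that is zero on $(-\infty,2]$ and positive elsewhere. Put

$$z_2(t)=-\int_0^\infty e^{-\mu_2s}g_2(u(t+s))\,ds,$$

which solves (3) for $k=2$. On the arc $E=\{u\le2\}=[3\delta,2+\delta]$ we have $z_2=-C_0e^{\mu_2t}$ with $C_0>0$.

Let $\phi(t)=(u(t)-\bar u)e^{-\mu_2t}$ on $E$. By Lemma 4 (iii), $u>\bar u$ on $[3\delta,t_1]$ for some $t_1$ slightly larger than $2-3\delta$. Fix $\mu_2$ so large that

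$$\phi'<0\ \text{ on }[3\delta,t_1],\qquad \phi<\phi(2-3\delta)\ \text{ on }[t_1,2+\delta]. \tag{4}$$

For each $\tau$ we now find a nonnegative combination $Y$ of $z_1,z_2,z_3,\hat u$ such that

(a) $Y(t)<Y(\tau)$ whenever $t\ne\tau$ and $u(t)=u(\tau)$;

(b) if $u'(\tau)=0$, then $Y'(\tau)=0$ and $(Y+\alpha u)''(\tau)<0$ for some real $\alpha$.

*Case 1: $\tau\in I_p$.* Take $Y=z_1+\phi(\tau)z_2/(C_0\mu_2)$. On $E$ we have $Y'(t)=e^{\mu_2t}(\phi(t)-\phi(\tau))$. By (4), $\tau$ is the only maximum point of $Y$ on $E$, and $Y'(\tau)=0>Y''(\tau)$.

*Case 2: $\tau\in I_r$.* The other times with the same value of $u$ lie in $I_p$. Take $Y=\hat u+z_3$.

*Case 3: $\tau$ is inside $I_c$.* On this arc $z_1'>0>\hat u'$. If $u'(\tau)\neq0$, the value $u(\tau)$ is taken at exactly one other time, also in $I_c$. Take $Y=\hat u$ if that time is later than $\tau$, and $Y=z_1$ if it is earlier. If $u'(\tau)=0$, then (a) is vacuous. Take a positive combination of $z_1$ and $\hat u$ with $Y'(\tau)=0$; then (b) holds because $u''(\tau)\ne0$.

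*Case 4: $\tau$ is inside $I_d$.* Here $\hat u'>0>z_2'$. Argue as in Case 3, with $\hat u$ and $z_2$ in place of $z_1$ and $\hat u$.

In every case we can choose $\alpha$ so that, for large $C$, the function

$$Y+\alpha u-C(u-u(\tau))^2$$

has zero first derivative and negative second derivative at $\tau$. Its maximum at $\tau$ is then strict on a neighborhood that can be kept fixed as $C$ increases. By (a) and compactness of the complement of that neighborhood, the function peaks at $\tau$ for large $C$. Up to a constant it equals $q\cdot Z$, with $q\in\mathbb R\times[0,\infty)^5$.

For each $\tau$, either $u'(\tau)\ne0$, or two of $z_1',z_2',\hat u'$ have opposite signs at $\tau$. Hence $Z'(\tau)$ is nonzero and is orthogonal to some vector in $\mathbb R\times(0,\infty)^5$. Adding a small multiple of that vector, we may take $q\in\mathbb R\times(0,\infty)^5$. By stability, the projection of $q$ onto $Z'(\tau')^\perp$ serves for each $\tau'$ near $\tau$. A partition of unity now gives a smooth $q:\mathbb T\to\mathbb R\times(0,\infty)^5$ such that $q(\tau)\cdot Z$ peaks at $\tau$ for every $\tau$.

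It remains to pass from $Z$ to $X$. For smooth periodic $\psi$ and $\mu>0$, let $y$ be the periodic solution of $y'=\mu y+\psi$. Fourier series show that $\mu y\to-\psi$ in $C^2$ as $\mu\to\infty$. If $\bar\psi=0$, they also show that $y$ tends in $C^2$ to a primitive of $\psi$ as $\mu\downarrow0$.

Take $y_2=z_2$, $g_1(x)=x-\bar u$ and $g_4(x)=\mu_4\max(x-x_0,0)^2$, with $\mu_1,\mu_3$ small and $\mu_4$ large. Then $X$ is as close to $Z$ in $C^2$ as we please, up to an additive constant. Let $p(\tau)$ be the orthogonal projection of $\Lambda q(\tau)$ onto the hyperplane $\{p:p\cdot X'(\tau)=u''(\tau)\}$.

For $X$ close to $Z$ and $\Lambda$ large, $p/\Lambda$ is uniformly close to $q$. The function $(p(\tau)\cdot X-u')/\Lambda$ is critical at $\tau$ and, up to a constant, is $C^2$-close to $q(\tau)\cdot Z$. Stability and the compactness of $\mathbb T$ complete the proof. ∎

PROOF OF THEOREM 1. Suppose first that $G$ is a tree containing $\Gamma$. By Lemma 1, it suffices to find a chain on $G$ and $\lambda>0$ for which (2) has a nonconstant periodic solution.

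*Step 1. A convex system in ten variables.* For smooth $\psi$ on $\mathbb T$ and $\xi\in\mathbb R^6$, put

$$\Phi_\psi(\xi)=\max_{\tau\in\mathbb T}\,\big[\,u'(\tau)+\psi(\tau)+p(\tau)\cdot(\xi-X(\tau))\,\big]. \tag{5}$$

By Lemma 5 and compactness, there is $c_0>0$ such that

$$u'(\tau)+p(\tau)\cdot(X(t)-X(\tau))\le u'(t)-c_0\operatorname{dist}(t,\tau)^2\qquad\text{for all }t,\tau.$$

So for $\xi=X(t)$ and $\psi=0$ the bracket in (5) peaks at $\tau=t$, and $\Phi_0(X(t))=u'(t)$. By the implicit function theorem, $\Phi_\psi(\xi)$ is smooth for $\xi$ near the curve $X$ and for small $\psi$ in any finite-dimensional space. At $\xi=X(t)$ and $\psi=0$, its derivative in the direction of a function $\psi$ is $\psi(t)$.

Consider the five equations

$$\xi_0'=\Phi_\psi(\xi_0,\dots,\xi_4,\tilde\xi_0),\qquad \xi_k'=\mu_k\xi_k+g_k(\xi_0)\quad(1\le k\le4), \tag{6}$$

together with five more in which $\xi$ and $\tilde\xi$ are exchanged and $\psi$ is replaced by a second function $\tilde\psi$. For $\psi=\tilde\psi=0$ there is a solution of period 2, namely $\xi=(u,y_1,\dots,y_4)$ and $\tilde\xi(t)=\xi(t+1)$.

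We claim that, at this solution, the derivative of the displacement over $[0,2]$ with respect to the initial value, $\psi$ and $\tilde\psi$ is onto $\mathbb R^{10}$. Take a covector annihilating its range, and let $(\chi,\tilde\chi)$ solve the adjoint variational equation with that value at time 2.

Variations of the initial value show that $(\chi,\tilde\chi)$ has period 2. Variations of $\psi$ give $\int_0^2\chi_0\psi=0$ for all $\psi$, so $\chi_0=0$. The adjoint equations for $1\le k\le4$ then read $\chi_k'=-\mu_k\chi_k$, and periodicity forces $\chi_k=0$. Likewise $\tilde\chi=0$, which proves the claim.

We may therefore let the initial value, $\psi$ and $\tilde\psi$ depend affinely on $x\in\mathbb R^{10}$ so that the displacement is $x+o(|x|)$. Fix $\rho>0$ such that, for $|x|\le\rho$, the displacement is within $\rho/2$ of $x$ and $|\xi_0-u|\le1/2$ on $[0,2]$.

Each modification below changes the right sides of the ten equations by an arbitrarily small amount on compact sets, uniformly in $x$. By Gronwall's inequality, we can and do keep the total change in their solutions on $[0,2]$ below $\min(\rho/2,1/2)$.

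*Step 2. Finitely many actions.* Replace $\mathbb T$ in (5) by a sufficiently fine finite subset. Replace each $g_k$ by the maximum of sufficiently many of its supporting lines. The resulting affine pieces will be the actions.

We describe one half of $\Gamma$; the other is treated in the same way. Fix $\kappa>\max_\tau\sum_{k=1}^4p_k(\tau)/\mu_k$, let $\lambda$ be large, and put $m_k=\lambda/\mu_k-1$. The hub carries the coordinate $\xi_0$ of $w$. The coordinates on its legs, listed outward, are to be as follows.

| Leg | Coordinates of $w$ |
|---|---|
| $k=1,\dots,4$ | $m_k+\xi_k,\ -1,\ 0$ |
| $5$ | $-\kappa,\ 0$ |
| $6$ | $0$ |

Vertices of $G$ outside $\Gamma$ carry the value $0$. Call the states carrying constants *passive*; each has one action. A passive state with value $0$ makes no transitions. One with value $-1$ or $-\kappa$ moves outward along its leg at rate $\lambda$. These constants satisfy (2).

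For each affine piece $c+\gamma\xi_0$ of $g_k$, where $\gamma\ge0$, give the first vertex of leg $k$ an action with rate $\gamma$ to the hub and outward rate $\lambda-\mu_k-\gamma+s$. Here $s=\mu_k(\gamma-c)/\lambda$. The outward rate is positive for large $\lambda$. Under this action the right side of (2) is

$$\lambda(m_k+\xi_k)+\gamma(\xi_0-m_k-\xi_k)-(\lambda-\mu_k-\gamma+s)(1+m_k+\xi_k)=\mu_k\xi_k+c+\gamma\xi_0-s\xi_k .$$

For each affine piece $c+\sum_{k=0}^4p_k\xi_k+p_5\tilde\xi_0$ of $\Phi_\psi$, give the hub an action with rate $p_k$ into leg $k$ for $1\le k\le4$ and rate $p_5$ to the other hub. Its rates into legs 5 and 6 are

$$\beta_5=\kappa^{-1}\Big(\sum_{k=1}^4p_km_k-c\Big),\qquad \beta_6=\lambda-\beta_5-\sum_{k=0}^5p_k .$$

As $\lambda\to\infty$, $\beta_5/\lambda$ tends to a limit in $(0,1)$, uniformly in $x$. So both rates are positive for large $\lambda$. Under this action the right side of (2) is

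$$\lambda\xi_0+\sum_{k=1}^4p_k(m_k+\xi_k-\xi_0)+p_5(\tilde\xi_0-\xi_0)-\beta_5(\kappa+\xi_0)-\beta_6\xi_0,$$

which is exactly the given affine piece.

Thus (2) reproduces the piecewise affine version of (6), apart from the terms $s\xi_k=O(1/\lambda)$. Fix $\lambda$ large.

*Step 3. Positive rates.* Introduce one parameter for each passive state. For a state with value $0$ it is the initial value. For a state with value $-1$ or $-\kappa$ it is the outward rate $\theta_i$, the initial value being kept fixed. The corresponding equations are

$$w_j'=\lambda w_j\qquad\text{and}\qquad w_i'=(\lambda-\theta_i)w_i+\theta_iw_j,$$

where in the second equation $j$ is the outward neighbor of $i$. They do not involve $x$.

At the values used in Step 2, the passive displacements vanish. Their Jacobian with respect to the new parameters is triangular, with nonzero diagonal entries $e^{2\lambda}-1$ and $-2w_i(0)$. By the inverse function theorem, we may use the vector $x^*$ of passive displacements itself as the parameter. Restrict it to $|x^*|\le\rho^*$, with $\rho^*>0$ small enough for the tolerance of Step 1.

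Finally add $\eta>0$ to the rate of every action along every edge of $G$ at its state. For each $(x,x^*)$ we now have a chain on $G$. For small $\eta$, its displacement is within $\rho$ of $x$ in the ten original coordinates and within $\rho^*$ of $x^*$ in the passive ones. The displacement is continuous in $(x,x^*)$, so by Lemma 2 it vanishes somewhere. The resulting periodic solution of (2) has a coordinate within $1$ of $u$, and so is nonconstant. This settles the case of a tree.

*Graphs with a cycle.* Suppose $G$ contains the cycle $1,\dots,n$, with $n\ge3$. Let $Q_0$ move around this cycle at rate one, all other states being absorbing. Let $\zeta$ be a primitive $n$th root of unity, and write $\zeta-1=-\lambda_0+\mathrm i\theta$, so that $\lambda_0>0$ and $\theta\ne0$. The system

$$w'=(\alpha Q_0+\lambda I)w$$

has, for $\alpha=1$ and $\lambda=\lambda_0$, the solution given by $w_j(t)=\operatorname{Re}(\zeta^je^{\mathrm i\theta t})$ on the cycle and $0$ elsewhere. Let $T$ be its period.

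The only eigenvalues of $Q_0+\lambda_0I$ on the imaginary axis are $\pm\mathrm i\theta$, and they are simple. The derivatives of the displacement in $\lambda$ and $\alpha$ are $Tw(0)$ and $TQ_0w(0)$, which span the corresponding plane. Its derivative in the initial value maps onto the complementary invariant subspace. So the full derivative is onto.

Add $\eta$ to the rates along all edges of $G$, and give state 1 a second action whose rate to state 2 is larger by a further $\eta$. For small $\eta$, Lemma 2 yields $\alpha,\lambda>0$ and a periodic solution of (2) so close to $w$ that the difference of its first two coordinates takes both signs. Neither action at state 1 is then maximizing at all times, and Lemma 1 applies. ∎

## 4. Proof of Theorem 2

Throughout this section the chain is on a spider. For nonempty sets $B_i\subset A_i$ and real $\mu$, consider

$$w_i'=\max_{a\in B_i}\ell_{ia}(w),\qquad \ell_{ia}(x)=\sum_jq(j\mid i,a)x_j-\mu x_i. \tag{7}$$

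The main step is to show that solutions on the whole line with bounded derivative are constant. The continuity argument in Lemma 6 and the compactness argument in Lemma 8 follow patterns that are standard for elliptic and parabolic equations. In Lemmas 6 and 7 we also allow all the maxima in (7) to be minima, so that $w$ may be replaced by $-w$.

Write $u$ for the hub coordinate. Given a leg with $n$ vertices, let $y_1,\dots,y_n$ be its coordinates listed outward, and put $y_0=u$ and $y_{n+1}=0$. Adding the term $y_{n+1}$ to the last equation, we can write the equations of the leg as

$$y_i'=g_i(y),\qquad1\le i\le n. \tag{8}$$

Here $g_i:\mathbb R^{n+2}\to\mathbb R$ is positively homogeneous. Because the rates along edges are positive, there is a constant $K$ such that

$$g_i(x+d)-g_i(x)=\alpha d_{i-1}+\beta d_i+\gamma d_{i+1},\qquad K^{-1}\le\alpha,\gamma\le K,\quad|\beta|\le K, \tag{9}$$

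with coefficients depending on $i$, $x$ and $d$.

Call $p\in\mathbb R^{n+2}$ a *ν-profile* if $g_i(p)=\nu p_i$ for $1\le i\le n$. We do not require $p_{n+1}=0$. By (9), every pair $(p_0,p_1)$ extends to exactly one ν-profile. Also by (9), if $p_i=0$ with $1\le i\le n$, then $p_{i-1}$ and $p_{i+1}$ have opposite signs or both vanish, and in the latter case $p=0$. So every nonzero profile is regular. Since $e^{\nu t}p$ solves (8), Lemma 3 applies to $y(t)-e^{\nu t}p$ wherever its zeroth coordinate is negative.

We shall use regularity in the following way. Let $x_0<m$, and let $p$ be the ν-profile with $p_0=m$ and $p_1=x_1$. If $x-p$ is regular, then $x_2>p_2$, and (9) gives

$$g_1(x)-\nu x_1\ge-K(m-x_0). \tag{10}$$

Say that $x$ is *good for* $p$ if $p_0>\max(0,x_0)$ and $cx-p$ is regular for all $c\in[0,1]$. This is an open condition on $(x,p)$. If it holds and $x_{n+1}=0$, then $\sigma(x-p)=\sigma(p)$.

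**LEMMA 6.** *Let $y$ be a Lipschitz solution of* (8) *on $\mathbb R$ with $y_{n+1}=0$. Let $p$ be a 0-profile with $p_0>0$ and $p_0\ge\sup y_0$. Then $y(t)$ is good for $p$ whenever $y_0(t)<p_0$.*

PROOF. In this proof, a solution means a solution $z$ of (8) on $\mathbb R$ with $z_{n+1}=0$. Call $t$ a *bad time* for $z$ if $z_0(t)<p_0$ and $z(t)-p$ is irregular.

If $z$ has a bad time, then so does $\theta z$ for every $\theta$ near 1. Indeed, Lemma 3 gives nearby regular times on either side at which $\sigma(z-p)$ takes different values. The same is then true of $\sigma(\theta z-p)$, so $\theta z-p$ cannot be regular throughout the interval between them.

Let $B$ be a Lipschitz constant for $y$. For $0\le c<1$, let $\mathcal F_c$ be the set of solutions that are $cB$-Lipschitz and satisfy $z_0\le cp_0$. Suppose that some $\mathcal F_c$ has a member with a bad time, and let $c^*$ be the infimum of such $c$.

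The values of these solutions at their bad times are uniformly bounded. To see this, put $d=z(t)-p$. For some $i$ we have $d_i=0$ and $d_{i-1}d_{i+1}\ge0$, so (9) and $|z_i'|\le B$ bound $d_{i-1}$ and $d_{i+1}$. The other equations then bound the remaining coordinates one at a time.

After translating the bad times to $0$, the Arzelà–Ascoli theorem therefore gives $z\in\mathcal F_{c^*}$ with a bad time. If $c^*=0$, then $z$ is constant and all times are bad, contrary to Lemma 3. If $c^*>0$, then $\theta z\in\mathcal F_{\theta c^*}$ has a bad time for some $\theta<1$, contrary to the definition of $c^*$.

Hence $cy\in\mathcal F_c$ has no bad time for $0\le c<1$. Since a bad time for $y$ would persist under scaling, $y$ has none either. ∎

**LEMMA 7.** *Every solution of* (7) *on $\mathbb R$ with bounded derivative is constant.*

PROOF. We first show that $u$ is constant. Suppose not. After changing the sign of $w$ and translating time if necessary, $M=\sup u$ lies in $(0,\infty]$ and $u(0)<M$. Let $J$ be one of the half lines $[0,\infty)$, $(-\infty,0]$ on which $\sup u=M$.

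Consider $\nu\ne0$ with $\nu t\ge0$ on $J$. Since $w$ grows at most linearly,

$$m_\nu=\max_{t\in J}e^{-\nu t}u(t)$$

is attained, and $m_\nu\to M$ as $\nu\to0$. In particular $m_\nu>\max(0,u(0))$ for small $\nu$.

We claim that for small $\nu$, on each leg, $y(0)$ is good for every ν-profile $p$ with $p_0>m_\nu$. Otherwise there are $\nu_j\to0$ and such profiles $p^j$ for which it is not. If a subsequence of $p^j$ converges, its limit is a 0-profile with $p_0\ge M$. This contradicts Lemma 6 and the openness of goodness. If $|p^j|\to\infty$, then along a subsequence $(p^j-cy(0))/|p^j|$ tends, uniformly in $c\in[0,1]$, to a nonzero 0-profile. That profile is regular, which is again a contradiction.

Fix such a $\nu$, and on each leg put $x(t)=e^{-\nu t}y(t)$. Let $p$ be a ν-profile with $p_0>m_\nu$. Then $x_0<p_0$ on $J$, and $x(0)$ is good for $p$. So is $x(t)$ far out in $J$, since $x(t)\to0$ there. Thus $\sigma(x(t)-p)=\sigma(p)$ at both ends of $J$. By Lemma 3, $x(t)-p$ is regular throughout $J$.

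This holds for every such $p$. Applying (10) and letting $m\downarrow m_\nu$, we obtain on each leg

$$x_1'\ge-Kh\quad\text{on }J,\qquad\text{where } h(t)=m_\nu-e^{-\nu t}u(t)\ge0. \tag{11}$$

Now $e^{-\nu t}w$ solves (7) with $\mu+\nu$ in place of $\mu$. The right side of its hub equation is a maximum or minimum of finitely many linear forms, each with positive coefficients on the neighbors of the hub. It is locally Lipschitz in $t$, and almost everywhere its derivative is that of one of these forms. By (11),

$$h''\le\beta(t)h'+Ch\qquad\text{almost everywhere on }J,$$

with $\beta$ bounded and measurable.

The function $h$ has a zero $t_0$ in $J$. This zero is interior because $h(0)>0$, so $h'(t_0)=0$. Using an integrating factor and integrating twice, in either direction from $t_0$, gives

$$0\le\max_{|t-t_0|\le s}h(t)\le C's^2\max_{|t-t_0|\le s}h(t)$$

for small $s$. So $h$ vanishes near each of its zeros, and hence on all of $J$. This contradicts $h(0)>0$.

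Thus $u$ is a constant $M$, and we may assume $M\ge0$. Lemma 6 and (10), with $\nu=0$ and $m\downarrow M$, give $y_1'\ge0$ on every leg. The right side of the hub equation is identically zero and is strictly increasing in each $y_1$. Hence each $y_1$ is constant. By (8) and (9), so are $y_2,\dots,y_n$ in turn. ∎

**LEMMA 8.** *Let $z$ be a nonzero solution on $[0,\infty)$ of*

$$z_i'=\max_{a\in B_i}\sum_jq(j\mid i,a)z_j. \tag{12}$$

*Then $z(t)=e^{\mu t}(\varphi+o(1))$ for some real $\mu$ and some $\varphi\neq0$ satisfying $\max_{a\in B_i}\sum_jq(j\mid i,a)\varphi_j=\mu\varphi_i$ for all $i$.*

PROOF. Since $|z'|\le C|z|$, the number $\mu=\limsup t^{-1}\log|z(t)|$ is finite. We claim that, for this $\mu$, there is $R>0$ such that every solution of (7) on $[-R,R]$ satisfies

$$|w'(0)|\le\tfrac12\max_{|t|\le R}|w'(t)|. \tag{13}$$

If not, scaling gives solutions $w^n$ on $[-n,n]$ with $|(w^n)'|\le1$ and $|(w^n)'(0)|>1/2$. Pass to a subsequence along which every $\ell_{ia}(w^n(0))$ has a limit $c_{ia}\in[-\infty,1]$. The sets $B_i'=\{a\in B_i:c_{ia}>-\infty\}$ are nonempty. The range of a linear map between finite-dimensional spaces is closed, so there is $x$ with $\ell_{ia}(x)=c_{ia}$ for all $i$ and all $a\in B_i'$.

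Along a further subsequence, $w^n-w^n(0)+x$ converges locally uniformly to a function $w$. Locally uniformly, $\ell_{ia}(w^n)$ tends to $\ell_{ia}(w)$ for $a\in B_i'$ and to $-\infty$ for the other $a\in B_i$. Therefore $w$ solves (7) on $\mathbb R$ with the sets $B_i'$, and $|w'|\le1$ while $|w'(0)|\ge1/2$. This contradicts Lemma 7 and proves (13).

Now let $w=e^{-\mu t}z$, which solves (7). Iterating (13) $\lfloor t/R\rfloor$ times gives

$$|w'(t)|\le2^{1-t/R}\max_{0\le s\le2t}|w'(s)|.$$

By the choice of $\mu$, the maximum is $O(e^{\epsilon t})$ for every $\epsilon>0$. So $w'$ decays exponentially, and $w$ converges exponentially fast to an equilibrium $\varphi$ of (7). The choice of $\mu$ excludes $\varphi=0$. ∎

PROOF OF THEOREM 2. Let $Y=\lim(V^t-tU)$ and $z^0(t)=V^t-tU-Y$. Since $Q(f)U=0$ for all $f$, equation (1) becomes

$$(z^0_i)'=\max_{a\in A_i}\Big[c_{ia}+\sum_jq(j\mid i,a)z_j^0\Big],\qquad c_{ia}=r(i,a)-U_i+\sum_jq(j\mid i,a)Y_j .$$

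As $z^0\to0$, we must have $\max_ac_{ia}=0$. Put $B_i^0=\{a:c_{ia}=0\}$. The following statement then holds for $k=0$.

($*$) For all large $t$, $z^k$ solves (12) with the sets $B_i^k$, and every action attaining the maximum there also attains it in (1).

Suppose ($*$) holds for some $k$, and $z^k$ is not eventually zero. Lemma 8, after a translation of time, gives $z^k=e^{\mu_kt}(\varphi^k+o(1))$. Put

$$B_i^{k+1}=\Big\{a\in B_i^k:\ \sum_jq(j\mid i,a)\varphi_j^k=\mu_k\varphi_i^k\Big\},\qquad z^{k+1}=z^k-e^{\mu_kt}\varphi^k .$$

For large $t$, only actions in $B_i^{k+1}$ can attain the maximum for $z^k$. All of them give the same value on $\varphi^k$. Hence ($*$) holds for $k+1$.

Since $z^{k+1}=o(e^{\mu_kt})$, the exponents $\mu_k$ strictly decrease. Each is an eigenvalue of one of the finitely many matrices $Q(f)$. The procedure therefore stops, and some $z^k$ is eventually zero.

By ($*$), any $f\in\prod_iB_i^k$ then attains the maximum in (1) for all $t\ge t_0$, say. Let $\pi$ agree with Miller's optimal policy on $[0,t_0)$ and equal $f$ on $[t_0,\infty)$. For $t\ge t_0$, the vectors $V^t(\pi)$ and $V^t$ solve the same linear equation and agree at $t_0$. So $\pi$ is optimal, and it has finitely many switches. ∎

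## 5. Remarks

The terminal reward in Theorem 1 is not essential. With reward rates $r(f)=Q(f)v$ and terminal reward zero, the reward of every policy is changed by $-v$, so (ii) and (iii) still hold. The rates of the example come from a fixed point argument, and we have not computed them numerically.

Equation (2) on $\Gamma$ is a convex, piecewise linear, strongly cooperative system whose interaction graph is a tree. Its periodic orbit shows that the convergence found by Smillie on paths can fail on trees, although the Jacobian has real spectrum wherever it exists.

The two theorems show that two is the least number of branch vertices for which the ε in Theorem 2 of [2] can be indispensable on a tree. They do not decide the trees that have two or more branch vertices but do not contain $\Gamma$, and we do not claim that 32 states are necessary. The proof of Theorem 2 uses positivity of the rates along all edges. Whether its conclusion persists when an action may close an edge is left open.
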